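# Rademacher and Gaussian Complexities of Margin Classes: A Logarithmic Threshold for Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Rademacher and gaussian complexities of a squashed linear class can be estimated in polynomial time. These complexities govern margin bounds for support vector machines, voting methods and two-layer neural networks. For weights constrained in any $\ell_p$ norm, we prove that it is NP-hard to approximate either complexity on a given sample of size $n$ within a factor $c\ln n$. The margin parameter in the hard instances is quasi-polynomially small. We give a randomized polynomial time estimate that is accurate within $O(\ln n)$ for each fixed rational $1<p<\infty$, and for $p=1$ with polynomially many features. For kernel classes the estimate is deterministic. It follows, for rational $1<p<\infty$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that the best efficiently computable bound on uniform deviations exceeds the Rademacher penalty by a worst-case factor of order $\ln n$.

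## 1 Introduction

A learning algorithm that selects a model by minimizing an error bound needs two things from the complexity penalty in that bound. The penalty should be close to the true gap between empirical and expected performance, and the algorithm must be able to compute it. The penalties studied by Koltchinskii [12], Bartlett, Boucheron and Lugosi [4], and Bartlett and Mendelson [5] address the first requirement by measuring how well a class fits noise on the training points.

**Definition 1.** For a class $F$ of real functions and points $x_1,\dots,x_n$, set
$$\hat R_n(F)=\mathbf E\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\sigma_if(x_i)\Big|,\qquad \hat G_n(F)=\mathbf E\sup_{f\in F}\Big|\frac2n\sum_{i=1}^ng_if(x_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs and the $g_i$ are independent $N(0,1)$ variables. For an i.i.d. sample, set $R_n(F)=\mathbf E\hat R_n(F)$.

The following is a standard form of the resulting bounds [5, 13]. Here $\hat{\mathbf E}_n$ denotes the sample average, and $c,C$ denote positive absolute constants whose values may vary.

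**Theorem 1.** *Let $F$ be a class of $[-1,1]$-valued functions, and let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)$ with $Y\in\{\pm1\}$. With probability at least $1-\delta$, all $f\in F$ satisfy*
$$P(Yf(X)\le0)\le\mathbf E(1-Yf(X))\le\hat{\mathbf E}_n(1-Yf(X))+\hat R_n(F)+C\sqrt{\frac{\ln(2/\delta)}n}.$$

This paper concerns the second requirement, for the following classes.

**Definition 2.** A *squashing function* is an odd, nondecreasing, 1-Lipschitz function $\phi:\mathbb R\to[-1,1]$ that is concave on $[0,\infty)$ and has $\phi(1)\ge1/2$. For $1\le p\le\infty$ and a margin parameter $\gamma>0$, define on $\mathbb R^d$ the class
$$F_{p,\gamma}=\{x\mapsto\phi(w\cdot x/\gamma):\|w\|_p\le1\}.$$

The main examples are $\tanh$ and the truncation $\tau(\alpha)=\max(-1,\min(1,\alpha))$.

Evaluating the supremum in Definition 1 over $F_{p,\gamma}$ is a nonconvex optimization problem. Bartlett and Mendelson [5] identified this kind of difficulty and proposed to avoid it through structural inequalities. For $F_{p,\gamma}$, their method removes $\phi$ by contraction and leaves a linear class. Sabato, Srebro and Tishby [20] improved on this for $p=2$ by treating a few large directions separately. They also proved matching sample complexity lower bounds for subgaussian product distributions.

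On a general sample, however, these estimates can be wrong by a power of $n$. Take $\sqrt n$ orthonormal vectors, fill the rest of the sample with copies of one of them, and let $\gamma=1/n$. Then $\hat R_n(F_{2,\gamma})=O(n^{-1/2})$, while the norm bound, the dimension bound and their combination in [20] are all of order at least $n^{-1/4}$.

Direct numerical estimation of the penalty has also been proposed [7], but we know of no guarantee that it is both accurate and efficient. In the other direction, it is often remarked that computing $\hat R_n$ is hard because it involves empirical risk minimization (see [17]). That argument concerns a worst-case vector of signs. It does not limit how well the average over random signs can be approximated.

Our main result gives such a limit. Say that $\tilde Z$ *approximates $Z$ within a factor $a$* if $Z\le\tilde Z\le aZ$. The input consists of $x_1,\dots,x_n\in\mathbb Q^d$, with $n\ge2$, and a rational $\gamma$.

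**Theorem 2.** *For every squashing function and every $1\le p\le\infty$, it is NP-hard to approximate $\hat R_n(F_{p,\gamma})$, or $\hat G_n(F_{p,\gamma})$, within a factor $c\ln n$. This holds even if $d\le n$, $\|x_i\|_1\le1$ for all $i$, and $\gamma\ge\exp(-(\ln n)^C)$.*

*For each constant $a$ there is a constant $C_a$ such that approximation within $a$ remains NP-hard when $\gamma\ge n^{-C_a}$.*

The order $\ln n$ is optimal.

**Theorem 3.** *Fix a rational $1\le p<\infty$. There is a randomized polynomial time algorithm whose output, with probability at least $0.99$, approximates both $\hat R_n(F_{p,\gamma})$ and $\hat G_n(F_{p,\gamma})$, for every squashing function, within a factor*
$$C_p\ln n\quad\text{if }p>1,\qquad\qquad C\sqrt{\ln n\,\ln(n+d)}\quad\text{if }p=1 .$$
*For $p=2$ the algorithm is deterministic and uses only the Gram matrix of the sample and $\gamma$.*

The logarithm has the same origin in both theorems. A sample splits into about $\ln n$ levels, according to the number of points per degree of freedom. A convex program measures how well noise can be fitted on one level. But a function that fits one level may saturate $\phi$ on the others, and it is hard to decide whether the levels can be fitted together.

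Section 2 contains two structural results on squashed subspaces. Section 3 proves Theorem 2, and Section 4 constructs the estimate behind Theorem 3. Section 5 gives the consequences for risk bounds and for some standard classes.

## 2 Structural Results

We first fix notation. For $T\subseteq\mathbb R^m$, write
$$\mathcal R(T)=\mathbf E\sup_{t\in T}\langle\sigma,t\rangle,\qquad\mathcal G(T)=\mathbf E\sup_{t\in T}\langle g,t\rangle .$$
A squashing function acts on vectors coordinatewise. Given a sample, let
$$K=\{(w\cdot x_i/\gamma)_{i=1}^n:\|w\|_p\le1\}.$$
The set $\phi(K)$ is symmetric, so $\hat R_n(F_{p,\gamma})=(2/n)\mathcal R(\phi(K))$, and likewise for $\hat G_n$.

We use the following facts from [14] freely:

- the inequality $\mathcal R\le\sqrt{\pi/2}\,\mathcal G$;
- the contraction principles, including $\mathcal G(OT)\le\|O\|\mathcal G(T)$ for linear maps $O$;
- Dudley's entropy bound and Kahane's inequality;
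- the bound $\sup_{t\in T}\|t\|_2^2$ on the variance of $\sup_{t\in T}\langle g,t\rangle$.

Concavity implies that, for real $x,y$, for $|u|\le1$ and for $\lambda\ge1$,
$$|\phi(x)|\ge\tfrac12\min(1,|x|),\qquad|\phi(x+ux)-\phi(x)|\le|u|,\qquad|\phi(\lambda x)-\phi(\lambda y)|\le\lambda|\phi(x)-\phi(y)|.\tag{1}$$
The last inequality follows by integrating $\phi'(\lambda t)\le\phi'(t)$.

**Lemma 1.** *Let $E\subseteq\mathbb R^m$ be an affine subspace of dimension at most $r$.*

1. *For $0<u\le1$, the set $\phi(E)$ is covered by $(C/u)^{2r}$ Euclidean balls of radius $u\sqrt m$.*
2. *If $T$ is a union of at most $e^z$ such subspaces, then $\mathcal G(\phi(T))\le C\sqrt{m(r+z)}$.*
3. *Let $0<\epsilon\le1/10$. If $T\subseteq\phi(E)-\phi(E)$ and $\|t\|_2^2\le41\epsilon m$ for all $t\in T$, then $\mathcal G(T)\le C\sqrt{mr\epsilon\ln(1/\epsilon)}$.*

*Proof.* Translation and monotone composition do not increase pseudo-dimension, so $\phi(E)$ has pseudo-dimension at most $r$. Part 1 is then Haussler's bound [11]. By Dudley's bound, the quantity in part 2 is at most $C\sqrt m\int_0^1\sqrt{z+r\ln(C/u)}\,du$. The quantity in part 3 is at most $C\sqrt{mr}\int_0^{\sqrt{41\epsilon}}\sqrt{\ln(C/u)}\,du$. ∎

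The next lemma extends an argument of [20] to several blocks of coordinates and removes a logarithm from it.

**Lemma 2.** *Let $I_0,\dots,I_L$ partition $\{1,\dots,n\}$. Let $V_l\subseteq\mathbb R^{I_l}$ be subspaces with $\dim V_l\le r_l$, where the real numbers $r_l$ satisfy $0\le r_{l+1}\le r_l/2$. Set $V=\bigoplus_lV_l$. For every bounded $S\subseteq\mathbb R^n$,*
$$\mathcal G(\phi(V+S))\le C\Big(\mathcal G(S)+\sum_l\sqrt{r_l|I_l|}\Big).$$

*Proof.* The majorizing measure theorem [21] gives sets $S_k$ with $|S_0|=1$, $|S_k|\le2^{2^k}$ and
$$\sup_{h\in S}\sum_{k\ge0}2^{k/2}\operatorname{dist}(h,S_k)\le C\mathcal G(S).$$
For each $h\in S_k$, cover the product set $\phi(V+h)$ block by block.

- If $r_l<1$, the $l$th factor is a single point.
- If $r_l\ge2^k$, use the ball of radius $\sqrt{|I_l|}$ about zero.
- Otherwise, use Lemma 1 with $u=r_l2^{-k}$.

Let $U_k$ be the set of all resulting centres. Then $|U_0|=1$. Since the $r_l$ decrease geometrically,
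$$\ln|U_k|\le2^k+\sum_{l:\,1\le r_l<2^k}2r_l\ln(C2^k/r_l)\le C2^k .$$
For $v\in V$ and $h\in S$, the Lipschitz property gives
$$\operatorname{dist}(\phi(v+h),U_k)\le\operatorname{dist}(h,S_k)+\sum_{l:\,r_l\ge1}\min(1,r_l2^{-k})\sqrt{|I_l|}.$$
We have $\sum_k2^{k/2}\min(1,r2^{-k})\le C\sqrt r$, so generic chaining along the sets $U_k$ gives the result. ∎

## 3 Hardness of Estimating the Complexities

We shall derive Theorem 2 from the following reduction.

**Theorem 4.** *Given a 3CNF formula of size $N$ and an integer $1\le k\le\ln N$, one can construct in polynomial time a sample, a margin $\gamma$ and an integer $U^2$ satisfying*
$$N\le n\le N^C,\qquad d\le n\le U^2,\qquad\|x_i\|_1\le1,\qquad\ln(1/\gamma)\le Ck(\ln n+k^C),$$
*such that the following holds for every $1\le p\le\infty$ and every squashing function.*

1. *If the formula is satisfiable, then $\mathcal R(\phi(K))\ge kU/4$.*
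2. *If it is not, then $\mathcal G(\phi(K))\le CU$.*

*Proof. (of Theorem 2)* Since $\mathcal R\le\sqrt{\pi/2}\,\mathcal G$, each of the two complexities differs by a factor of at least $ck$ between the two cases. Take $k=\lfloor\ln N\rfloor$ for the first assertion, and a large constant $k$ for the second. ∎

The sample will have $k$ levels, each able to contribute about $U$. In the unsatisfiable case, using one level will nearly disable the level $t$ steps later, for every $t$. The weights that enforce this can fit noise themselves, so we can afford only $C^t$ new weights for each old one. On the other hand, the enforcement may fail on a fraction of points that is polynomially small in $t$. We therefore use a different encoding of the formula for each $t$, with error
$$\epsilon_t=\frac1{10t^3}.$$

### 3.1 Two Combinatorial Constructions

A *projection game* consists of a bipartite multigraph, an alphabet $\Sigma$, and a set of accepted pairs in $\Sigma^2$ for each edge. On each edge, every left label occurs in at most one accepted pair. The *value* of the game is the largest fraction of edges accepted under a labelling of the vertices. We need the following two results, due to Moshkovitz and Raz [18] and to Dinur and Steurer [8], respectively.

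**Theorem 5.**

1. *There is a constant $a\ge1$ such that, for every $0<\rho\le1/2$, possibly depending on $N$, a 3CNF formula of size $N$ can be transformed into a projection game with $\mathrm{poly}(N/\rho)$ edges and $\ln|\Sigma|\le\rho^{-a}$. The time is polynomial in $N$ and $\exp(\rho^{-a})$. The value is 1 if the formula is satisfiable, and at most $\rho$ otherwise.*
2. *If a projection game has value at most $\rho$, its $r$-fold parallel repetition has value at most $(4\rho)^{r/4}$.*

As in [8], we combine the two parts. For $1\le t\le\ln N$, take $\rho=t^{-1/a}/8$, and let $r$ be a sufficiently large absolute constant. In time $N^C$ we obtain a game with $|\Sigma|\le C^t$. Its value is 1 in the satisfiable case and at most $\epsilon_t^5$ otherwise.

We also use explicit expanders (see [3]). For every $m$ and $0<\epsilon\le1/10$, one can construct in time $\mathrm{poly}(m/\epsilon)$ a regular multigraph on $m$ vertices, of degree at most $\epsilon^{-C}$, with the following property. For every set of vertices of density at least $\epsilon$, all but a fraction $\epsilon$ of the vertices have a neighbour in that set. We call this an *$\epsilon$-expander*.

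The next lemma uses the list decoding argument familiar from reductions to set cover [16].

**Lemma 3.** *There are an absolute constant $C_0$ and an integer $Q$, with $\max(N,10\ln^4N)\le Q\le N^C$, for which the following holds. Given the formula, an integer $1\le t\le\ln N$, and a set $A$ of at least $Q$ parents, one can construct in polynomial time:*

- *a set of children, divided into groups, where each group belongs to one parent and each parent has at most $C_0^t$ children in all;*
- *a list of at most $Q$ sets of children, called tests.*

*These have the following properties.*

1. *If the formula is satisfiable, one can choose a child from every group so that at most a fraction $2\epsilon_t$ of the tests contain a chosen child.*
2. *Suppose that it is not. Let $J$ be a set of children, and suppose that at least $2\epsilon_t|A|$ parents have a member of $J$ in each of their groups. Then $J$ meets all but a fraction $4\epsilon_t$ of the tests.*

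*Proof.* Write $\epsilon=\epsilon_t$, and take the game described above, with edge set $\mathcal E$. Place an $\epsilon$-expander on the set $\mathcal E$, and map $A$ to $\mathcal E$ as evenly as possible.

A parent receives one group for each neighbour $e=(u,v)\in\mathcal E$ of its image. The children in this group are copies of the pairs $(\alpha,\beta)$ accepted by $e$. We say that such a child *proposes* $\alpha$ to $u$ and $\beta$ to $v$. Each parent has at most $\epsilon^{-C}|\Sigma|^2\le C_0^t$ children.

By standard hashing, there is a family of $\mathrm{poly}(|\Sigma|/\epsilon)$ subsets $\Sigma'\subseteq\Sigma$ for which the events $\{\alpha\in\Sigma'\}$ are pairwise independent, with a common probability in $[\epsilon/2,\epsilon]$. There is one test for each edge $(u,v)$ and each $\Sigma'$. It consists of all children that propose a label in $\Sigma'$ to $u$ or to $v$. Choose $Q$ larger than the number of tests for every $t\le\ln N$. In particular, $Q\ge|\mathcal E|$.

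For part 1, choose the children given by a labelling that is accepted on every edge. A test contains a chosen child only if $\Sigma'$ contains the label of $u$ or of $v$. This has probability at most $2\epsilon$.

For part 2, each edge is the image of at most $2|A|/|\mathcal E|$ parents. The images of the given parents therefore have density at least $\epsilon$. Hence, for all but a fraction $\epsilon$ of the edges $e$, the set $J$ contains a child from a group associated with $e$. Call these edges *served*.

Let $L_u$ be the list of labels that members of $J$ propose to $u$, and label each vertex at random from its list. A served edge whose two lists have length at most $\epsilon^{-2}$ is accepted with probability at least $\epsilon^4$. The value of the game is at most $\epsilon^5$, so such edges have density at most $\epsilon$.

Every other served edge has a list longer than $\epsilon^{-2}$. By Chebyshev's inequality, $\Sigma'$ misses that list with probability at most $2\epsilon$. The three exceptional fractions add to $4\epsilon$. ∎

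The second construction prevents large weights from cancelling each other.

**Lemma 4.** *For every $d$ and $0<\epsilon\le1/10$, one can construct in time $\mathrm{poly}(d/\epsilon)$ an integer $\Lambda\le\exp(\epsilon^{-C})$ and vectors $\mu_1,\dots,\mu_M\in\mathbb Z^d$, with $\|\mu_h\|_\infty\le\Lambda$, such that for every $y\in\mathbb R^d$,*
$$|\langle\mu_h,y\rangle|\ge\|y\|_\infty/\Lambda\quad\text{for all but a fraction }2\epsilon\text{ of the indices }h.$$

*Proof.* Take a 4-wise independent family of $\mathrm{poly}(d)$ sign vectors $\nu\in\{\pm1\}^d$ [1]. By the Paley–Zygmund inequality, at least $3/16$ of them satisfy $|\langle\nu,y\rangle|\ge\|y\|_2/2$.

Place an $\epsilon$-expander of degree $L$ on this family, and set $H=\lceil L/\epsilon\rceil$ and $\Lambda=2(2H)^L$. For each vertex, with neighbours $\nu_1,\dots,\nu_L$, and each $z\in\{1,\dots,H\}$, include the vector $\sum_lz^{l-1}\nu_l$.

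For all but a fraction $\epsilon$ of the vertices, the polynomial $\sum_lz^{l-1}\langle\nu_l,y\rangle$ has a coefficient of magnitude at least $\|y\|_\infty/2$. By Lagrange interpolation, a polynomial of degree less than $L$ that is bounded by $\eta$ at $L$ integers in $[1,H]$ has coefficients bounded by $\eta L(H+1)^{L-1}\le\eta\Lambda/2$. So for each of these vertices, fewer than $L\le\epsilon H$ values of $z$ fail. ∎

### 3.2 The Sample

We first define the coordinates of the weight vector, which we call *variables*. Fix an integer constant $q\ge8C_0$. For $j=1,\dots,k$, the set $A_j$ of variables at level $j$ is the disjoint union of:

- $r_j=Qq^j$ new variables, called *roots*;
- for each $i<j$, the set $A_{i,j}$ of children given by Lemma 3 with $A=A_i$ and $t=j-i$.

A root has *age* zero. The age of a child in $A_{i,j}$ is the age of its parent plus $j-i$.

A variable of age $a\ge1$ at level $j$ descends from a root at level $j-a$, through one of $2^{a-1}$ sequences of levels. There are therefore at most $(2C_0)^ar_{j-a}\le4^{-a}r_j$ such variables. Consequently
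$$|A_j|\le2r_j,\qquad|\{v\in A_j:\operatorname{age}(v)\ge t\}|\le2\cdot4^{-t}r_j .\tag{2}$$

Let $d=\sum_j|A_j|\le4r_k$. Let $V\subseteq\mathbb R^d$ be the subspace on which, for every group, the weights of its children add up to the weight of its parent. Encoding a choice of label by a sparse solution of a linear equation in this way goes back to [2].

Next, take $\mu_1,\dots,\mu_M$ and $\Lambda$ from Lemma 4 with $\epsilon=\epsilon_k$. Repeat each list of tests cyclically until it has length $Q$. This at most doubles the relative frequency of any test. Let $S_{j,b}\subseteq A_j$ be the union, over $i<j$, of the $b$th test for $A_{i,j}$.

The sample points at level $j$ are indexed by triples $(v,b,h)$, where $v$ is a root at level $j$, $1\le b\le Q$ and $1\le h\le M$. Each triple is repeated $q^{2(k-j)}$ times. Thus each root has $m_j=QMq^{2(k-j)}$ points, and the level has $n_j=r_jm_j$ points. The number
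$$U=r_j\sqrt{m_j}=\sqrt{n_jr_j}$$
does not depend on $j$. The sample size $n=\sum_jn_j$ satisfies $N\le n\le N^C$ and $d\le n\le U^2$.

Set $\Gamma=n^2d^5\Lambda^3$. At the point $(v,b,h)$ of level $j$, define
$$f_w(v,b,h)=w_v+\sum_{v'\in S_{j,b}}\mu_h(v')\,\Gamma^{\operatorname{age}(v')}w_{v'} .\tag{3}$$
On level $j$, the vector $f_w$ is a linear function of the weights in $A_j$ alone.

At the $i$th point, (3) has the form $w\cdot\xi_i$, with $\|\xi_i\|_\infty\le\Lambda\Gamma^k$. Let $P_V$ be the orthogonal projection onto $V$, which is a rational matrix, and put
$$x_i=\frac{P_V\xi_i}{d\Lambda\Gamma^k},\qquad\gamma=\frac1{d^2\Lambda\Gamma^k}.$$
These satisfy the bounds in Theorem 4. Moreover, $K=\{f_w:w\in W\}$, where $W$ is the projection onto $V$ of the $\ell_p$ ball of radius $d$. For every $p$,
$$V\cap\{-1,0,1\}^d\ \subseteq\ W\ \subseteq\ V\cap[-d^2,d^2]^d .\tag{4}$$
We use no other property of $W$.

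### 3.3 Satisfiable Formulas

*Proof. (of Theorem 4, part 1)* In each $A_{i,j}$, fix the choice of children given by Lemma 3. Call a point $(v,b,h)$ at level $j$ *clean* if $S_{j,b}$ contains no chosen child. For each root, the fraction of its points that are not clean is at most $\sum_t4\epsilon_t<1/2$.

Given the signs $\sigma$, let the weight $w_v\in\{\pm1\}$ of each root be the sign of the sum of $\sigma$ over its clean points. Level by level, give each chosen child the weight of its parent, and give the other children weight zero. Then $w\in W$ by (4).

The vector $w$ is independent of the signs at points that are not clean. Those points therefore contribute zero to $\mathbf E\langle\sigma,\phi(f_w)\rangle$. At a clean point we have $f_w=w_v$. By Khinchin's inequality, each root at level $j$ contributes at least
$$\phi(1)\,\frac{\sqrt{m_j/2}}{\sqrt2}\ge\frac{\sqrt{m_j}}4 .$$
Summing over all roots gives $kU/4$. ∎

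### 3.4 Unsatisfiable Formulas

Set $\theta=1/(nd\Lambda)$. Given $w\in W$, call a variable $v$ *active* if $\Gamma^{\operatorname{age}(v)}|w_v|\ge\theta$. For $1\le t\le k$, we say that:

- level $j$ is *$t$-sparse* if fewer than $2\epsilon_t|A_j|$ of its variables are active;
- level $j$ is *$t$-blocked* if $j>t$ and level $j-t$ is not $t$-sparse.

Let $T_{j,t}\subseteq\mathbb R^{n_j}$ consist of the restrictions of $\phi(f_w)$ to level $j$, over all $w\in W$ for which this level is $t$-sparse or $t$-blocked. Let $T_{j,0}$ consist of the restrictions for all $w\in W$. Put $\beta_0=1$ and $\beta_t=t^{-5/4}$ for $t\ge1$.

**Lemma 5.** *If the formula is unsatisfiable, then $\mathcal G(T_{j,t})\le CU\beta_t$ for all $j$ and all $0\le t\le k$.*

*Proof.* For $t=0$, apply Lemma 1 and (2). For $t\ge1$, it suffices to treat the sparse and blocked cases separately. Indeed, we may include $w=0$ in both, and $\mathcal G$ is subadditive over unions of sets that contain zero.

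*The sparse case.* Deleting the inactive variables from (3) changes each value by at most $d\Lambda\theta=1/n$. What remains lies in a subspace of dimension at most $r=2\epsilon_t|A_j|\le4\epsilon_tr_j$. There are at most $(e/(2\epsilon_t))^r$ possible subspaces. Part 2 of Lemma 1 gives the bound
$$1+CU\sqrt{\epsilon_t\ln(1/\epsilon_t)}\le CU\beta_t,$$
where we used $U\ge Q\ge10k^4$.

*The blocked case.* Let $i=j-t$. If a parent in $A_i$ is active then, because $w\in V$, each of its groups in $A_{i,j}$ contains a child $v'$ with
$$\Gamma^{\operatorname{age}(v')}|w_{v'}|\ge\Gamma^t\theta/d .$$
Let $J$ be the set of these children. All have age at least $t$. By Lemma 3, the set $S_{j,b}$ meets $J$ for all but a fraction $8\epsilon_t$ of the indices $b$.

On level $j$, write $f_w=f^{\rm old}+f^{\rm young}$, where $f^{\rm old}$ collects the terms of (3) whose variables have age at least $t$. For each $b$ as above, apply Lemma 4 to the vector $(\Gamma^{\operatorname{age}(v')}w_{v'})$ restricted to the old variables in $S_{j,b}$. Since $\epsilon_k\le\epsilon_t$, we find that outside a fraction $10\epsilon_t$ of the points,
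$$|f^{\rm old}|\ge\frac{\Gamma^t\theta}{d\Lambda}=n\,d^3\Lambda\Gamma^{t-1}\ge n\,|f^{\rm young}| .$$
The last step uses the bound on the weights in (4).

At these points, (1) gives $|\phi(f_w)-\phi(f^{\rm old})|\le1/n$. At the other points the difference is at most 2. Hence
$$\|\phi(f_w)-\phi(f^{\rm old})\|_2^2\le41\epsilon_tn_j .$$
Both $f_w$ and $f^{\rm old}$ lie in a fixed subspace of dimension at most $2r_j$. By part 3 of Lemma 1, the set of these differences has gaussian average at most $CU\sqrt{\epsilon_t\ln(1/\epsilon_t)}$.

By (2), the vectors $f^{\rm old}$ lie in a fixed subspace of dimension at most $2\cdot4^{-t}r_j$. The vectors $\phi(f^{\rm old})$ therefore have gaussian average at most $CU2^{-t}$. The sum of the two bounds is at most $CU\beta_t$. ∎

*Proof. (of Theorem 4, part 2)* Fix $w\in W$. Let $t_j$ be the largest $t\le k$ for which level $j$ is $t$-sparse or $t$-blocked, and let $t_j=0$ if there is none.

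We claim that, for each $1\le t\le k$, at most $t$ levels have $t_j<t$. This is clear if every level is $t$-sparse. Otherwise, let $i$ be the first level that is not. The earlier levels have $t_j\ge t$. If $j\ge i+t$, then $\epsilon_{j-i}\le\epsilon_t$, so level $i$ is not $(j-i)$-sparse, and level $j$ is $(j-i)$-blocked. Only the levels $i,\dots,i+t-1$ remain, which proves the claim.

Thus the $(t+1)$st smallest of the numbers $t_j$ is at least $t$. It follows that
$$\sum_j\beta_{t_j}\le\sum_{t\ge0}\beta_t\le C .$$

Let $Z_{j,t}$ be the supremum over $T_{j,t}$ of the gaussian sum on level $j$, and set $\Xi=\sum_{j,t}|Z_{j,t}-\mathbf EZ_{j,t}|$. By Lemma 5, every $w\in W$ satisfies
$$\langle g,\phi(f_w)\rangle\le\sum_jZ_{j,t_j}\le CU\sum_j\beta_{t_j}+\Xi\le CU+\Xi .$$
The right side does not depend on $w$. Each $Z_{j,t}$ has variance at most $n_j\le U^2/Q$, so $\mathbf E\,\Xi\le k(k+1)U/\sqrt Q\le U$. ∎

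## 4 An Efficient Estimate

In this section we assume that $K$ has nonempty interior, and we write $\|\cdot\|_K$ for the norm with unit ball $K$. Appendix A removes this assumption.

For an $n\times n$ matrix $B$, let
$$\ell(B)=(\mathbf E\|Bg\|_K^2)^{1/2}.$$
This is a norm, and $\ell(BO)\le\ell(B)\|O\|$ for every matrix $O$ (see [19]).

Our estimate combines two known ideas. One is Lewis's maximization of a determinant over the unit ball of such a norm [15, 19]. The other is the rescaling of sample points so that none has too much influence, used by Forster [9] and, in a form close to ours, by Cohen et al. [6].

**Definition 3.** For $u\in\mathbb R^n$, let $D_u=\operatorname{diag}(e^{u_1},\dots,e^{u_n})$. For $s>0$ and $a\in\mathbb R$, define
$$\Omega(u)=\max_{\ell(B)\le1}\ln|\det(I+D_uB)|,\qquad J_s(a)=\min_{v\le0}\Big(\Omega(v+a\mathbf 1)-s^2\sum_iv_i\Big).$$
Set $\Delta_s=J_s(\ln s)-J_s(\ln s-1)$ and $L=\lceil\log_2(2n)\rceil$, and define
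$$\Psi=\max\big\{\Delta_s/s:\ s=1,\tfrac12,\dots,2^{-L}\big\}.$$

**Theorem 6.** *For every squashing function, $\mathcal R(\phi(K))\ge c\Psi$ and*
$$\mathcal G(\phi(K))\le\begin{cases}C_p\,\Psi\ln n&\text{if }1<p<\infty,\\ C\,\Psi\sqrt{\ln n\,\ln(n+d)}&\text{if }p=1.\end{cases}$$

### 4.1 Optimality Conditions

**Lemma 6.** *For each $s>0$ there are a positive diagonal matrix $D$, a positive semidefinite matrix $M$, a number $\lambda\in[s/e,s]$ and a set of coordinates $E_s$ with the following properties, where $H=M(I+M)^{-1}$.*

1. *$\ell(D^{-1}M)\le1$ and $\operatorname{tr}H=\Delta_s$.*
2. *$D_{ii}\le\lambda$ for all $i$, with equality for $i\notin E_s$.*
3. *$H_{ii}\le s^2$ for all $i$, with equality for $i\in E_s$.*
4. *$\operatorname{tr}\big((I+M)^{-1}DB\big)\le\Delta_s\,\ell(B)$ for every matrix $B$.*

*Proof.* Write $D_uB=MO$ in polar form. Then $\ell(D_u^{-1}M)=\ell(B)$, and Weyl's inequality gives $|\det(I+D_uB)|\le\det(I+M)$. Hence
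$$\Omega(u)=\max\{\ln\det(I+M):M\succeq0,\ \ell(D_u^{-1}M)\le1\}.\tag{5}$$
By strict concavity, the maximizer $M_u$ in (5) is unique.

For any $M$ that is feasible in (5), expansion in principal minors gives
$$\ln\det(I+D_vM)=\ln\sum_S\exp\Big(\sum_{i\in S}v_i\Big)\det M_{SS}.$$
This is convex in $v$, and its gradient at zero is the diagonal of $M(I+M)^{-1}$. Therefore
$$\Omega(u+v)\ge\ln\det(I+M)+\sum_iv_i\big(M(I+M)^{-1}\big)_{ii}.\tag{6}$$

Taking $M=M_u$ shows that $\Omega$ has a supporting hyperplane at every point. So $\Omega$ is convex and continuous. By compactness and uniqueness, $M_u$ is continuous in $u$. Thus $\Omega$ has a continuous subgradient, and it is differentiable, with gradient the diagonal of $M_u(I+M_u)^{-1}$.

Since $\Omega\ge0$, the minimum defining $J_s(a)$ is attained at some $v$. The function $J_s$ is convex. Holding $v$ fixed gives a differentiable upper bound on $J_s$ that touches it at $a$. Hence $J_s$ is differentiable, and $J_s'(a)=\operatorname{tr}H$, where $M=M_{v+a\mathbf 1}$.

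By the mean value theorem, we may choose $a\in[\ln s-1,\ln s]$ with $J_s'(a)=\Delta_s$. Put $\lambda=e^a$, $D=D_{v+a\mathbf 1}$ and $E_s=\{i:v_i<0\}$. Parts 1 and 2 are now immediate, and part 3 is the optimality condition for $v$.

Finally, $D^{-1}M$ maximizes $\ln|\det(I+DB)|$ over the convex set $\{\ell(B)\le1\}$. Differentiating towards any $B$ in this set gives $\operatorname{tr}((I+M)^{-1}(DB-M))\le0$. This is part 4. ∎

### 4.2 The Lower Bound

*Proof. (of Theorem 6, lower bound)* Fix $s$, and set $f=D^{-1}Hg$ and $\sigma_i=\operatorname{sign}g_i$. Since $\|(I+M)^{-1}\|\le1$, we have $\mathbf E\|f\|_K^2\le1$.

The coordinate $f_i$ is gaussian, and its covariance with $g_i$ is $H_{ii}/D_{ii}$. Its standard deviation $\varsigma_i$ is at most $s/D_{ii}$, because $(H^2)_{ii}\le H_{ii}\le s^2$.

Suppose that $H_{ii}>0$, and let $\varrho_i>0$ be the correlation of $f_i$ with $g_i$. The conditional expectation $\mathbf E[\sigma_i\mid f_i]$ has the sign of $f_i$. Its magnitude is at least $c\varrho_i$ when $|f_i|\ge\varsigma_i$. By (1),
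$$\mathbf E\,\sigma_i\phi(f_i)\ge c\varrho_i\min(1,\varsigma_i)=\frac{cH_{ii}}{D_{ii}\max(1,\varsigma_i)}\ge\frac{cH_{ii}}s .$$
If $H_{ii}=0$, then $f_i=0$. Summing over $i$ gives $\mathbf E\langle\sigma,\phi(f)\rangle\ge c\Delta_s/s$.

The vector $f$ need not lie in $K$. To allow for this, let $Z_m=\sup_{h\in2^mK}\langle\sigma,\phi(h)\rangle$. The last inequality in (1), contraction and Kahane's inequality give $(\mathbf EZ_m^4)^{1/4}\le C2^m\mathcal R(\phi(K))$. By the inequalities of Hölder and Chebyshev,
$$\mathbf E\langle\sigma,\phi(f)\rangle\le\mathbf EZ_0+\sum_{m\ge1}\mathbf E\big[Z_m\mathbf 1(\|f\|_K>2^{m-1})\big]\le C\mathcal R(\phi(K))\sum_{m\ge0}2^{m-3m/2}.$$
The series converges, so $\Delta_s/s\le C\mathcal R(\phi(K))$. ∎

### 4.3 The Upper Bound

*Proof. (of Theorem 6, upper bound)* Apply Lemma 6 at each scale $s=1,\frac12,\dots,2^{-L}$. We always have $H_{ii}<1$, so $E_1$ is empty. Assign each coordinate $i$ to the smallest scale $s$ with $i\notin E_s$, and let $I_s$ be the set of coordinates assigned to $s$. For $s>2^{-L}$ we have $I_s\subseteq E_{s/2}$. Parts 1 and 3 of the lemma then give
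$$|I_s|\le\frac{\Delta_{s/2}}{(s/2)^2}\le\frac{2\Psi}s .$$

At scale $s$, let $P$ be the orthogonal projection onto the eigenvectors of $M$ with eigenvalue at most 1. Its kernel has dimension at most $2\operatorname{tr}H=2\Delta_s$. Let $T_sf$ be the restriction of $\lambda^{-1}PDf$ to $I_s$.

Since $D_{ii}=\lambda$ on $I_s$, the difference $f|_{I_s}-T_sf$ lies in a fixed subspace $V_s$ of dimension at most $2\Delta_s\le2s\Psi$. At the smallest scale, $\Delta_s\le ns^2<1/2$, so $V_s=\{0\}$.

Let $Tf=(T_sf)_s$. Apply Lemma 2 with dimension bound $2s\Psi$ at every scale except the smallest, where we use zero. This gives
$$\mathcal G(\phi(K))\le C\big(\mathcal G(TK)+L\Psi\big).\tag{7}$$
To estimate the first term, write $T_s=O_sQ_s$, where $Q_s=(I+M)^{-1}D$. Since $\|P(I+M)\|\le2$, we have $\|O_s\|\le2e/s$.

Suppose first that $1<p<\infty$, and let $p'$ be the conjugate exponent. Let $X$ be the matrix with rows $x_i/\gamma$. Choose a measurable maximizer $\hat w(g)$ of $\langle g,Q_sXw\rangle$ over $\|w\|_p\le1$, and set $B=\mathbf E[\hat wg^{\mathsf T}]$. By Hölder's inequality, the $j$th row of $B$ has Euclidean norm at most $\|g_1\|_{L_{p'}}\|\hat w_j\|_{L_p}$. Hence
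$$\mathbf E\|Bg\|_p^p\le\big(\|g_1\|_{L_p}\|g_1\|_{L_{p'}}\big)^p,$$
and Kahane's inequality gives $\ell(XB)\le C_p$. By part 4 of Lemma 6,
$$\mathcal G(Q_sK)=\operatorname{tr}(Q_sXB)\le C_p\Delta_s .$$
Therefore $\mathcal G(TK)\le\sum_s\mathcal G(T_sK)\le C_p(L+1)\Psi$.

For $p=1$, we treat all the scales together. Apply part 4 of Lemma 6 to $B=fz^{\mathsf T}$, where $f\in K$ and $\|z\|_2=1$. Since $\ell(B)\le1$, this gives $\|Q_sf\|_2\le\Delta_s$, and so $\|T_sf\|_2\le2e\Psi$. The blocks $I_s$ are disjoint, so $\|Tf\|_2\le2e\Psi\sqrt{L+1}$. The set $TK$ is the convex hull of $2d$ such vectors, and hence
$$\mathcal G(TK)\le C\Psi\sqrt{(L+1)\ln(2d)} .$$
In both cases, (7) completes the proof. ∎

Appendix A shows how to compute $\Psi$ and deduces Theorem 3.

## 5 Risk Bounds and Examples

### 5.1 Computable Penalties

One might hope to avoid Theorem 2 by using a penalty that does not attempt to estimate $\hat R_n$. The next result shows that this does not help when the penalty must hold uniformly over the class.

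A *penalty* is a number computed, possibly with randomization, from $\gamma$ and a labelled sample. We consider finitely supported distributions on $\mathbb Q^d\times\{\pm1\}$. Call a penalty *valid* if, for every such distribution and all $\gamma$ and $n$, with probability at least $3/4$ it is at least
$$\sup_{f\in F_{p,\gamma}}\Big(\mathbf E(1-Yf(X))-\hat{\mathbf E}_n(1-Yf(X))\Big).$$
Call it *$a(n)$-tight* if, for all sufficiently large $n$, every such distribution and every $\gamma$, with probability at least $3/4$ it is at most $a(n)\big(R_n(F_{p,\gamma})+n^{-1/2}\big)$. Without computational restrictions, Theorem 1 supplies a valid $O(1)$-tight penalty.

**Theorem 7.** *Fix a squashing function and a rational $1<p<\infty$. There is a valid polynomial time penalty that is $(C_p\ln n)$-tight. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial time penalty is $(c\ln n)$-tight.*

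*Proof.* For the first assertion, add $C/\sqrt n$ to the estimate of Theorem 3. Validity follows from Theorem 1, and tightness follows from Markov's inequality applied to $\hat R_n$.

For the second, take the $n$ points of Theorem 4 with $k=\lfloor\ln N\rfloor$. Let $X$ be uniform on these points, and let $Y$ be an independent uniform sign. Draw $m=n^2$ examples, and put $u=U/n^{3/2}$. Note that $u\ge m^{-1/2}$.

Except with probability at most $2ne^{-n/8}$, every index is drawn between $n/2$ and $2n$ times. On this event, grouping the copies of each point and applying contraction gives
$$c\,n^{-3/2}\,\mathcal R(\phi(K))\le\hat R_m(F_{p,\gamma})\le C\,n^{-3/2}\,\mathcal G(\phi(K)).$$
Thus $R_m\ge cku$ for satisfiable formulas, and $R_m+m^{-1/2}\le Cu$ for unsatisfiable ones.

For this distribution, the supremum in the definition of validity has mean $R_m/2$. By bounded differences, its standard deviation is $O(m^{-1/2})$. In the satisfiable case, for large $N$, a valid penalty therefore exceeds $cku$ with probability at least $2/3$. In the unsatisfiable case, a tight penalty is at most $Ca(m)u$ with probability at least $3/4$. Since $\ln m\le Ck$, this decides satisfiability whenever $a(m)$ is a sufficiently small multiple of $\ln m$. ∎

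### 5.2 Kernel Methods, Voting and Neural Networks

Margin bounds are usually stated for the ramp cost $\psi(\alpha)=\min(1,\max(0,1-\alpha))$. For $y\in\{\pm1\}$ we have
$$\psi(y\alpha)-1=-\max(0,y\tau(\alpha)),\qquad y\tau(\alpha)=\psi(-y\alpha)-\psi(y\alpha).$$
By contraction and the symmetry of the weight constraint, the class $\{(x,y)\mapsto\psi(y\,w\cdot x/\gamma)-1:\|w\|_p\le1\}$ has complexities within a factor 2 of those of $F_{p,\gamma}$ with $\phi=\tau$. This holds for any labels.

For support vector machines with the ramp cost, take $p=2$. Given the kernel matrix, the complexities can be approximated deterministically within $C\ln n$. Approximation within $c\ln n$ is NP-hard, already for the linear kernel.

For voting methods with a given list of $[-1,1]$-valued base functions, closed under negation, take $p=1$ and use the values of the base functions as features. If the list has polynomial length, the best approximation factor in randomized polynomial time has order $\ln n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

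Finally, consider the two-layer networks
$$x\mapsto\sum_jv_j\,\phi(w_j\cdot x),\qquad\|v\|_1\le1,\quad\|w_j\|_p\le1/\gamma,$$
of the kind treated in [5] for $p=1$ and $p=2$. This class is the absolutely convex hull of $F_{p,\gamma}$, so its complexities equal those of $F_{p,\gamma}$. Theorems 2 and 3 apply to it without change, for any number of hidden units.

We have not determined the threshold for $p=\infty$. For polynomially small margins, we have excluded constant factors but have not proved a logarithmic lower bound.

## A Proof of Theorem 3

We begin with two reductions. Let $\rho=\max_{f\in K}\|f\|_\infty$, which is the largest dual norm of the vectors $x_i/\gamma$. If $\rho=0$, output zero.

On $[-1/4,1/4]$, every squashing function has slope between $1/3$ and 1. So when $\rho\le1/4$, the complexities of $\phi(K)$ and $K$ agree within a factor 3. By rescaling, and at the cost of a constant factor, we may therefore assume that $\rho\ge1/8$. Then $\mathcal R(\phi(K))\ge\phi(\rho)\ge1/16$, and additive errors of order one are harmless.

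Next, give each point a new feature of its own, with value $\gamma/n$. This changes $\mathcal R(\phi(K))$ and $\mathcal G(\phi(K))$ by at most 1 and replaces $d$ by $d+n$. Now $K$ lies between Euclidean balls of radii $2^{-b}$ and $2^b$, where $b$ is polynomial in the input length. By Theorem 6, it suffices to compute $\Psi$ to within an additive error of 1 and to output a suitable multiple of $(\Psi+1)/n$.

Let $\eta$ be a sufficiently small inverse polynomial in $n$. If $p=2$, then $\ell(B)^2=\operatorname{tr}(B^{\mathsf T}A^{-1}B)$, where $A$ is the original Gram matrix divided by $\gamma^2$, plus $n^{-2}I$.

For other $p$, the norm $\|\cdot\|_K$ is the value of a convex program, and we replace $\ell(B)^2$ by an average over $\mathrm{poly}(n/\eta)$ gaussian vectors. The variables $\|Bg\|_K^2/\ell(B)^2$ are uniformly subexponential. Bernstein's inequality and a net in the $n^2$-dimensional space of matrices show that, with probability at least $0.99$, the resulting norm is within a factor $1\pm\eta$ of $\ell$ on all matrices. This is the only use of randomness.

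For a given $u$, the problem (5) maximizes a concave function over a convex set. The ellipsoid method [10], followed by a slight shrinking of its output, finds a feasible $M$ with
$$\ln\det(I+M)\ge\Omega(u)-Cn\eta .$$
The time is polynomial in the input length, $\|u\|_\infty$ and $1/\eta$. By (6), the diagonal of $M(I+M)^{-1}$ is a $Cn\eta$-subgradient of $\Omega$ at $u$. Its entries lie in $[0,1]$.

For $a\le0$, comparison with $v=0$ shows that a minimizer in the definition of $J_s(a)$ satisfies
$$s^2\sum_i|v_i|\le\Omega(a\mathbf 1)\le n\ln(1+2^b).$$
Since $s\ge1/(4n)$, the minimizer lies in a box of polynomial side length. Projected subgradient descent on this box computes $J_s(a)$ to within $Cn\eta$ in polynomially many steps. Doing this for the $2(L+1)$ values in Definition 3 gives $\Psi$ to within $Cn^2\eta\le1$. ∎
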